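# Detour Search: Best-First Program Enumeration with a Universal Constant Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-guided program synthesis lists the programs of a weighted grammar from the cheapest upwards. Matricon, Fijalkow and Lagarde showed that this can be done with constant delay. Their algorithm, Eco Search, needs integer costs, and its constant grows with both the grammar and the costs.

We ask whether these restrictions are necessary.

We introduce Detour Search. It arranges the programs in a heap-ordered tree whose edges carry few distinct cost increments, and it sorts this tree by rounding the costs differently in each small piece of it.

For a grammar of size $n$ with arbitrary positive real costs, Detour Search has preprocessing time $O(n\log n)$ and worst-case delay $O(\log n)$. After a number of outputs that depends only on $n$, its delay is a universal constant, the same for all grammars and all costs. For integer costs with polynomially bounded gaps, this holds from the first output. The algorithm is deterministic and the order is exact.

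## 1 Introduction

Many program synthesisers use a learned model to assign a cost to each rule of a grammar, typically the negative logarithm of a probability. They then test programs in order of increasing cost. The speed of this best-first search is measured by its *delay*, the time spent between two outputs.

Heap Search [Fijalkow et al. 2022] and Bee Search [Ameen and Lelis 2023] rely on priority queues that grow with the number $t$ of outputs, and so pay a factor $\log t$. Eco Search [Matricon et al. 2025, Theorem 2] removes this factor, with three qualifications:

- The costs must be integers. Real costs are rounded, which can change the order.
- The bound is proportional to the number of non-terminals and grows with the magnitude of the costs.
- Programs from every non-terminal count as outputs, including those that are not of the requested type.

This paper asks **whether best-first search can have a delay that depends neither on the grammar nor on the costs, even when the costs are real**. The answer is yes, after an initial period whose length depends only on the size $n$ of the grammar. During that period the delay is $O(\log n)$.

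The method separates finding the cheapest programs from sorting them. The first task follows the classical approach to $k$ shortest paths. For the second we introduce *local rounding*: real costs are replaced by short integer costs that vary from one part of the search space to another, yet preserve the order across parts.

Our contributions are as follows. Only programs from the initial non-terminal count as outputs, and all hidden constants are universal.

- For real costs, the delay is $O(\log n)$ at all times and $O(1)$ once $t\ge n^{n^2}$ (Theorem 2(a,b)).
- For integer costs, the delay is $O(1+\log(D+1)/\log(n+t))$, where $D$ is at most the width of the queues of Eco Search. It is also $O(\log\log n)$, whatever $D$ is (Theorem 2(c)).
- These bounds hold when programs are output as constant-size handles, which can be traversed as fast as trees. Building explicit shared nodes adds $O(m|\Gamma|)$ to the delay, for arity $m$ and $|\Gamma|$ non-terminals (Proposition 1). So the theorem on Eco Search is also improved in its own representation.

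**Paper structure.** Section 2 fixes the model and states the results we use. Section 3 recalls the earlier algorithms. Section 4 describes and analyses Detour Search. Section 5 discusses related work, and Section 6 lists what remains open.

## 2 Background

### 2.1 Grammars and pre-generation cost functions

A grammar has a set $\Gamma$ of non-terminals, an initial non-terminal $S$, and rules $X\to f(X_1,\dots,X_k)$, at most one for each pair $(X,f)$. We identify a program with its derivation tree and assume that every non-terminal generates a program. Let $m\ge1$ bound the arities. The *size* of the grammar is $n=\sum_r(1+\mathrm{arity}(r))$, and we assume $n\ge4$.

Each rule has a positive real cost, and the cost of a program is the sum over its nodes. Only finitely many programs lie below any given cost. Let $\mathrm{MinCost}(X)$ be the least cost of a program from $X$. The *excess* of a rule $r:X\to f(X_1,\dots,X_k)$ is
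$$\delta(r)=\mathrm{cost}(r)+\sum_i\mathrm{MinCost}(X_i)-\mathrm{MinCost}(X)\ \ge 0 .$$
We write $D=\max_r\delta(r)$. By telescoping, every program $P$ from $X$ satisfies
$$\mathrm{cost}(P)=\mathrm{MinCost}(X)+\sum_{\text{nodes of }P}\delta(\text{rule at the node}).\tag{1}$$

### 2.2 Delay

We use a unit-cost RAM whose words are long enough to address the memory in use. Real numbers are only added, subtracted and compared. In statements about integer costs, the costs, minimal costs and excesses are assumed to fit in a word.

A program is output as a *handle*. This is a record of $O(1)$ words from which the root symbol and handles for its $k$ arguments are obtained in time $O(k+1)$. A pointer to a node with shared sub-programs is one kind of handle. The *delay at step $t$* is the worst-case time between the $t$-th and $(t+1)$-th programs from $S$. As in the constant-delay theorem for Eco Search, there is no pruning by observational equivalence.

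### 2.3 Known results

**(T1)** All values $\mathrm{MinCost}(X)$ can be computed in time $O(n\log n)$ [Knuth 1977].

**(T2)** In a heap-ordered tree of bounded degree, accessed from the root through child pointers, $N$ nodes of smallest value can be found, unsorted, in deterministic time $O(N)$ [Frederickson 1993; Kaplan et al. 2019, Theorem 3.4].

**(T3)** Consider a forest built by $O(N)$ leaf insertions, with integer node weights of magnitude $O(N)$. It can be maintained in total time $O(N)$ so that two queries take constant time at any moment: finding the ancestor of a node at a given depth, and finding a lightest node on a path [Alstrup and Holm 2000].

**(T4)** For $\alpha\in\mathbb R^d$ and an integer $H\ge2$, there are an integer $1\le q\le H^d$ and $p\in\mathbb Z^d$ with $|q\alpha_i-p_i|<1/H$ for all $i$ (Dirichlet's theorem).

**(T5)** There is a deterministic linear-space priority queue for $k$ word-size integers with operations in time $O(\log\log k)$ [Thorup 2004].

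## 3 Predecessor Algorithms: Heap Search and Eco Search

Heap Search keeps one heap of programs per non-terminal. It accepts real costs, and its delay is $O(m|\Gamma|\log(n+t))$ [Matricon et al. 2025, Lemma 2].

Eco Search stores the cost tuples of Bee Search instead of programs. Matricon et al. prove that the costs in each queue lie in a window whose width $M'\ge D$ does not depend on $t$. For integer costs this permits bucket queues. The resulting delay is $O(m|\Gamma|M')$, or $O(m|\Gamma|\log M')$ with multi-level buckets.

**Limitations of rounding.** Consider the following grammar, which is our running example:
$$S\to f(X,Y),\qquad X\to a\mid g(X),\qquad Y\to b\mid g'(Y).$$
The rule for $g$ costs $\sqrt2$ and all other rules cost $1$. The programs have costs $3+i\sqrt2+j$ with $i,j\ge0$, so windows of width $1$ contain unboundedly many distinct costs.

No choice of integer rule costs gives the same order. Indeed, let $\rho$ be the ratio of the new costs of $g$ and $g'$, and take $j/i$ strictly between $\rho$ and $\sqrt2$. Then the programs $f(g^i(a),b)$ and $f(a,g'^j(b))$ are exchanged.

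## 4 Detour Search

The algorithm has four ingredients, three of which adapt earlier work.

- The *search tree* describes a program by its departures from a cheapest one. It adapts to tree grammars the partition method of Lawler [1972] and the heap of paths of Eppstein [1998].
- The *phases* select, sort and output batches of doubling size. This scheme is due to Gawrychowski et al. [2024].
- *One FIFO queue per increment* is the technique of Orlin et al. [2010] for shortest paths with few distinct lengths. Lemma 3 shows that it applies here.
- *Local rounding* (Lemma 6) is, to our knowledge, new. It uses the iterated Diophantine approximation of Frank and Tardos [1987] and a shifting argument in the style of Hochbaum and Maass [1985].

| Algorithm | Costs | Output | Programs counted | Delay |
|---|---|---|---|---|
| Heap Search | real | nodes | from $S$ | $O(m\lvert\Gamma\rvert\log(n+t))$ |
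| Eco Search | integer | nodes | all | $O(m\lvert\Gamma\rvert\log M')$ |
| Detour Search | real | nodes | from $S$ | $O(m\lvert\Gamma\rvert+\log n)$ |
| Detour Search | real | handles | from $S$ | $O(\log n)$, then $O(1)$ |
| Detour Search | integer | handles | from $S$ | $O(1+\log(D+1)/\log(n+t))$ |

### 4.1 Data structures

**Normal form.** We replace each rule of arity $k\ge3$ by a chain of binary rules through $k-2$ auxiliary non-terminals, each with a single rule of cost $0$. The size remains $O(n)$. The programs, their costs and the excesses of the original rules are preserved.

For each non-terminal we fix a *default rule* of excess $0$. Default rules form no cycle. Indeed, $\mathrm{MinCost}$ strictly decreases along the original ones and does not increase along the auxiliary ones, and auxiliary rules alone form no cycle. Each non-terminal therefore has a *default program*, which uses only default rules.

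The other rules are *detours*. We number them $1,\dots,d$ so that their excesses satisfy $w_1\le\dots\le w_d$, and we call this number the *rank* of the detour. We have $d\le n$. We assume $d\ge1$, since otherwise there is only one program.

The rank of a non-terminal $X$ is the least rank among the detours from $X$ and the arguments of its default rule, or $d+1$ if there are none. A non-terminal of rank $d+1$ is *rigid*: it generates only its default program.

We swap the arguments of a binary default rule, if needed, so that **the last argument has the smaller or equal rank**. Such a rule is a *fork* if its first argument is not rigid. The rank of a fork is the rank of its first argument. A detour of rank $i$ has *weight* $2i$, and a fork of rank $i$ has weight $2i+1$.

**Lists.** The *spine* of $X$ starts at $X$ and repeatedly passes to the last argument of the default rule. It repeats no non-terminal. Let $\mathrm{List}(X)$ consist of the detours and forks from the non-terminals on this spine.

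Thus $\mathrm{List}(X)$ consists of the entries of $X$ itself, followed by the list of the next non-terminal on the spine. All lists are paths towards the root in one forest with $O(n)$ nodes. By (T1), everything so far is computed in time $O(n\log n)$.

A node of a program is *marked* if it uses a detour, or if it uses a fork and its first argument is not the default program.

**Lemma 1.**

1. *The non-default programs from $X$ are in bijection with the tuples $(r,P_1,\dots,P_k)$, where $r\in\mathrm{List}(X)$, the $P_i$ are programs from the arguments of $r$, and $P_1$ is non-default if $r$ is a fork. The program is obtained from the default program of $X$ by placing $r(P_1,\dots,P_k)$ at the corresponding node of the spine. This is its topmost marked node.*
2. *If $X$ is not rigid, the lightest entry of $\mathrm{List}(X)$ is the detour of rank $\mathrm{rank}(X)$.*

*Proof.* (1) Suppose that the root of a non-default program is unmarked. Then it uses the default rule, its last argument is non-default, and its other argument, if any, is default. We can therefore descend the spine until we reach a marked node, which gives the tuple. Conversely, in the program built from a tuple, the node that uses $r$ is the first marked node on the spine.

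(2) By our ordering of arguments, $\mathrm{rank}(X)$ is attained by a detour from $X$ or by the last argument of its default rule. Induction along the spine shows that $\mathrm{List}(X)$ contains the detour of that rank and no entry of smaller rank. A fork of equal rank is heavier. ∎

**Histories.** We build programs from left to right, starting from a single *hole* labelled $S$. For a hole $c$, we write $\mathrm{List}(c)$ and $\mathrm{rank}(c)$ for those of its label. A *move* $(c,r)$, with $r\in\mathrm{List}(c)$, does two things:

- it fills every hole to the left of $c$ with its default program;
- it fills $c$ as in Lemma 1(1), leaving the arguments of $r$ as new holes.

A *history* is a sequence of moves in which the move after a fork, if there is one, uses the first argument of that fork. This argument is then the leftmost hole. A history is *open* if it ends with a fork, and *closed* otherwise. The empty history is closed.

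Let $\mathrm{cost}(u)$ be $\mathrm{MinCost}(S)$ plus the excesses of the rules in the moves of $u$. If $u$ is closed, filling its holes with default programs gives a program $P(u)$.

**Lemma 2.** *The map $u\mapsto P(u)$ is a cost-preserving bijection from closed histories to programs from $S$. The moves of $u$ place exactly the marked nodes of $P(u)$, in pre-order.*

*Proof.* In a closed history, every move places a marked node. This is clear for a detour. For a fork it follows by backward induction, because the next move places a marked node in its first argument. By Lemma 1(1) no other node is marked. The order is pre-order by the definition of moves, and the costs agree by (1).

For the bijection, fix any history $u$. Call a filling of its holes *admissible* if $u$ is closed or the leftmost hole receives a non-default program. We claim that each admissible filling comes from exactly one closed history with prefix $u$. The case of empty $u$ is the lemma.

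If all holes receive default programs, this history must be $u$ itself. Otherwise the next move $(c,r)$ is forced: $c$ is the leftmost hole that receives a non-default program, and $r$ is given by Lemma 1(1). This move is legal, and it leaves an admissible filling with fewer nodes. We conclude by induction on that number of nodes. ∎

A history is stored as its last move, its length, its cost, and pointers to the preceding history and to its leftmost hole. Each hole points to the next hole on its right. The holes of $u$ thus form a path $\mathrm{Stack}(u)$ in a forest shared by all histories, and a move adds at most two leaves to this forest.

We maintain the forests of lists, holes and histories with (T3). Holes are weighted by their ranks. The weights of histories are given in Lemma 4.

### 4.2 The algorithm

A *segment* is a contiguous part of a path, stored by its endpoints. A *bundle* is a set of closed histories of one of two forms.

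- A *stack bundle* $(u,I)$ has $u$ closed and $I$ a segment of $\mathrm{Stack}(u)$. It contains the closed histories that continue $u$ with a move in a hole of $I$.
- A *rule bundle* $(u,c,J)$ has $c$ a hole that the move after $u$ may use, and $J$ a segment of $\mathrm{List}(c)$. It contains the closed histories that continue $u$ with $(c,r)$ for some $r\in J$.

We call $u$ the *base* of the bundle. The *rank* of the bundle is the least rank in its segment. A bundle is *void* if its segment is empty or its rank is $d+1$. A void bundle contains no history.

The following procedure removes one history, the *leader*, from a non-void bundle and sets the rest aside.

```
Split(β):
1  if β is a stack bundle (u, I):
2      write I = I' c I'' with c of least rank
3      set aside (u, I') and (u, I'');  β ← (u, c, List(c))
4  loop, with β = (u, c, J):
5      write J = J' r J'' with r of least weight
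6      set aside (u, c, J') and (u, c, J'');  u ← u·(c, r)
7      if r is a detour: set aside (u, Stack(u)); return u
8      c ← leftmost hole of u;  β ← (u, c, List(c))
```

The *search tree* is defined as follows. Its root has the empty history $\epsilon$ as leader and sets aside $(\epsilon,\mathrm{Stack}(\epsilon))$. The children of a node are the non-void bundles that it sets aside. A node is *created* by running Split on it, the first time it is accessed. Its *value* is the cost of its leader.

Detour Search runs in phases, with $N=N_0,2N_0,4N_0,\dots$. Unless stated otherwise, $N_0=n$. Created nodes are kept from one phase to the next.

```
Phase(N):
1  use (T2) to find N nodes of smallest value in the search tree
2  let T be the tree of all nodes created so far
3  sort T by value, breaking ties by creation time
4  in this order, schedule the nodes of T not yet scheduled,
   until N nodes have been scheduled in total or none is left
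```

Missing children count as $+\infty$ in line 1. If fewer than $N$ nodes are found, the search tree is exhausted and this phase is the last.

The programs of the scheduled leaders are output in the order of scheduling. The first phase belongs to the preprocessing. Every later phase runs while the programs of the previous one are being output.

### 4.3 An example by hand

In the running example, the detours are $g'$ with $w_1=1$ and $g$ with $w_2=\sqrt2$. The rule for $f$ is a fork of rank $2$, and $\mathrm{List}(S)=(f,g')$.

1. The root represents $f(a,b)$, of cost $3$.
2. Its only child plays $g'$ and represents $f(a,g'(b))$, of cost $4$. It sets aside the segment $(f)$ and its own stack.
3. Splitting the segment $(f)$ plays the fork and then $g$. This gives $f(g(a),b)$, with increment $w_2-w_1$.
4. Splitting the stack from step 2 gives $f(a,g'(g'(b)))$, with increment $w_1$.

### 4.4 Correctness

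Write $w=(w_1,\dots,w_d)$, and let $e_1,\dots,e_d$ be the unit vectors.

**Lemma 3 (The search tree).**

1. *Every node has at most five children and is created with $O(1)$ operations of (T3).*
2. *Every closed history is the leader of exactly one node.*
3. *Every edge has a known label $z$, of the form $e_j$ or $e_j-e_i$ with $i\le j$, such that the value increases by $z\cdot w\ge0$ along the edge.*

*Proof.* (1) After line 3 or line 8, the segment is the whole list of a non-rigid non-terminal. By Lemma 1(2), the next iteration returns. So Split cuts at most two segments and sets aside at most $2+2+1$ bundles. Each cut needs one minimum query and $O(1)$ ancestor queries.

(2) A non-void bundle is the disjoint union of its leader and the bundles set aside. The same holds for the root, viewed as the set of all closed histories. Hence the nodes that contain a given closed history $u'$ form a path from the root. If this path is finite, $u'$ is the leader of its last node and of no other.

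Below the root, each step of the path does one of three things: it lengthens the base, or it keeps the base and passes from a stack bundle to a rule bundle, or it only shortens the segment. Every base on the path is a prefix of $u'$, so the path is finite.

(3) Lines 3 and 8 preserve the rank of $\beta$, by Lemma 1(2) and the definition of the rank of a fork. They also preserve the cost of its base, since forks have excess $0$. A bundle with base $u$ and rank $i$ therefore has value $\mathrm{cost}(u)+w_i$.

A child set aside in line 3 or line 6 has a base of cost $\mathrm{cost}(u)$ and a rank $j\ge i$. Its label is $e_j-e_i$. The child set aside in line 7, like the child of the root, has the leader of its parent as base. If its rank is $j$, its label is $e_j$. ∎

**Lemma 4 (Handles).** *A stored closed history $u$ gives a handle for $P(u)$ in constant time.*

*Proof.* Give the initial hole the *stamp* $0$. A hole created by the $i$-th move of a history has stamp $2i$ if it is the last argument, and $2i+1$ otherwise. In the forest of histories, weight each move by the stamp of the hole it uses.

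By Lemma 2, the moves that place the marked nodes of a sub-program form a segment $\sigma$ of $u$. We use $(X,\sigma)$ as its handle, where $X$ is its non-terminal. The handle of $P(u)$ is $(S,u)$.

If $\sigma$ is empty, the root uses the default rule and all arguments have empty segments. Otherwise, suppose that $\sigma$ starts with the $i$-th move of $u$, whose rule is $r$. By Lemma 1(1) there are two cases.

- *The rule $r$ is not from $X$.* The root uses the default rule. Its last argument receives $\sigma$, and the other argument, if any, receives the empty segment.
- *The rule $r$ is from $X$.* The root uses $r$. Let $\sigma'$ be the rest of $\sigma$. If $r$ is unary, its argument receives $\sigma'$. If $r$ is binary, the moves of the second argument begin with the move of weight $2i$, if there is one. All other moves of $\sigma'$ are heavier. So one minimum query either finds where to cut $\sigma'$ or shows that all of it belongs to the first argument.

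Each case takes constant time. For an original rule of arity $k$, we undo the swaps and traverse its auxiliary nodes in time $O(k+1)$. ∎

**Theorem 1 (Best-first ordering and completeness).** *Detour Search lists all programs from $S$, without repetition, by non-decreasing cost.*

*Proof.* By Lemmas 2 and 3, the search tree is heap-ordered and its nodes correspond bijectively to the programs, with value equal to cost. No node is scheduled twice.

We show by induction that after phase $N$, the scheduled values are the $N$ smallest ones, in order and with multiplicity (or all values, if there are fewer). The tree $T$ contains $N$ nodes of smallest value. It also contains the nodes scheduled earlier, which carry the smallest values by induction. Its cheapest remaining nodes therefore carry the next values.

Finally, only finitely many programs cost at most as much as a given one, so every program is eventually scheduled. ∎

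### 4.5 Local rounding and constant delay

By (T2), phase $N$ creates $O(N)$ nodes. Summing over the phases gives $|T|=O(N)$. At the start of each phase we build fresh copies of the structures of (T3), in time $O(n+N)=O(N)$. The handles scheduled in a phase use the copies of that phase, which no longer change when these handles are output.

Once $T$ is sorted by value, ties are ordered in time $O(N)$ by numbering the distinct values and radix sorting. A phase thus takes time $O(N)$ plus the time to sort $T$ by value.

**Lemma 5.** *The tree $T$ can be sorted in time $O(N\log n)$. For integer costs, it can be sorted in time $O(N\log\log n)$, and also in time $O(N(1+\log(D+1)/\log N))$.*

*Proof.* Keep one FIFO queue for each edge label that occurs in $T$. Edges are assigned to queues by radix sorting their labels. Keep the heads of the non-empty queues in a priority queue, which has $O(n^2)$ elements.

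List the root first. Whenever a node is listed, append each of its children in $T$ to the queue of its label. Then remove and list a head of least value.

By induction, nodes are listed by non-decreasing value. Indeed, each FIFO queue is sorted, because its elements have the same increment and their parents were listed in order. Moreover, every unlisted node is in a queue or below a node in a queue. So the least head is a least unlisted node.

A binary heap gives the first bound, and (T5) gives the second. For the third, subtract $\mathrm{MinCost}(S)$ from all values. The results are integers in $[0,|T|D]$, which we radix sort in base $N$. ∎

To sort real values in linear time, we will cut $T$ into small pieces. Within a piece, the values have the form $x+v\cdot w$, where $x$ is the value at the top of the piece and $v$ is a short integer vector. The next lemma gives almost every piece its own integer costs.

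**Lemma 6 (Local rounding).** *Let $w\in\mathbb R^d$, let $h\ge3$ be an integer, and put*
$$V=\{v\in\mathbb Z^d:\|v\|_1\le h\},\qquad Q=4h^{2d+2}.$$
*Given reals $x_1,\dots,x_A$, one can discard at most $3dA/h$ indices and compute, for each remaining index $a$, an affine function $\kappa_a$ with integer coefficients, such that for all remaining $a,b$ and all $v,v'\in V$:*
$$0\le\kappa_a(v)<AQ^d,\qquad x_a+v\cdot w<x_b+v'\cdot w\ \Longrightarrow\ \kappa_a(v)<\kappa_b(v').$$
*This takes $h^{O(d)}+O(Ad(\log A+d\log h))$ operations on reals and on integers of $O(\log A+d^2\log h)$ bits.*

*Proof.* We prove by induction on $j$ that if $w$ has at most $j$ non-zero coordinates, then the range $AQ^j$ and $3jA/h$ discarded indices suffice. If $w=0$, sort the $x_a$ and let $\kappa_a$ be the position of $x_a$, counted from $0$. Otherwise let $\mu=\max_i|w_i|$.

*Step 1: approximating $w$.* By (T4), there are $1\le q\le h^{2d}$ and $p\in\mathbb Z^d$ with $|qw_i-p_i\mu|<\mu/h^2$ for all $i$. In particular $|p_i|\le q$. Put
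$$w'=h(qw-\mu p).$$
If $w_i\in\{0,\mu,-\mu\}$, then $qw_i/\mu-p_i$ is an integer of absolute value less than $1$, so $w'_i=0$. Hence $w'$ has at most $j-1$ non-zero coordinates. For $v\in V$ we have
$$|v\cdot w|\le h\mu,\qquad |v\cdot p|\le hq,\qquad |v\cdot w'|<\mu.\tag{2}$$

*Step 2: forming groups.* Sort the $x_a$, and break the list into clusters at every gap larger than $2h\mu$. Cover each cluster by consecutive half-open windows of length $2h\mu$, numbered from its minimum. Consecutive elements of a cluster lie in equal or adjacent windows, so one scan computes all window numbers.

Discard the elements whose window number lies in the least populated residue class modulo $h$. There are at most $A/h$ of them. The windows of this class cut the clusters into *groups*. Each group has diameter less than $2h^2\mu$, and elements of different groups differ by more than $2h\mu$. By (2), all values $x_a+v\cdot w$ of a group are smaller than all those of the next group.

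*Step 3: avoiding carries.* Fix a group $G$ with minimum $x$. For $a\in G$, compute
$$k_a=\lfloor hq(x_a-x)/\mu\rfloor<2h^3q.$$
Call $\theta\in\{0,\dots,h-1\}$ *bad for $a$* if $k_a+\theta$ is congruent to $0$ or $-1$ modulo $h$. Each $a$ has two bad values, so some $\theta$ is bad for at most $2|G|/h$ indices.

Such a $\theta$ is found by counting, in time $O(|G|)$. If $2|G|<h$, it suffices to examine the first $2|G|+1$ values, since one of them is bad for no index.

Discard the indices for which $\theta$ is bad. For the others, put
$$\ell_a=\lfloor(k_a+\theta)/h\rfloor,\qquad x'_a=hq(x_a-x)+(\theta-h\ell_a)\mu .$$
Then $0\le\ell_a\le2h^2q$ and $\mu\le x'_a<(h-1)\mu$. Expanding the definitions gives
$$hq\,(x_a+v\cdot w-x)+\theta\mu\;=\;h\mu\,(\ell_a+v\cdot p)+(x'_a+v\cdot w').$$
By (2), the last term lies strictly between $0$ and $h\mu$. Within $G$, the order of the values $x_a+v\cdot w$ is therefore the lexicographic order of the pairs
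$$(\ell_a+v\cdot p,\ \ x'_a+v\cdot w').\tag{3}$$

*Step 4: recursion.* In each group $G$, apply the induction hypothesis to $w'$ and the numbers $x'_a$. This gives functions $\kappa'_a$ with values in $[0,|G|Q^{j-1})$ on $V$. Let $A_G$ be the total size of the groups before $G$, and define
$$\kappa_a(v)=A_G\,Q^j+(\ell_a+v\cdot p+hq)\,|G|\,Q^{j-1}+\kappa'_a(v).$$
This function is affine with integer coefficients. For $v\in V$,
$$0\le\ell_a+v\cdot p+hq\le2h^2q+2hq<Q,$$
so $\kappa_a(v)$ lies in $[A_GQ^j,(A_G+|G|)Q^j)$. This gives the required range and the correct order between groups. The order within a group is correct by (3). The number of discarded indices is at most $A/h+2A/h+3(j-1)A/h=3jA/h$.

*Running time.* The sequence $w,w',\dots$ is the same for all groups. We compute it once, by trying every $q$ at each level, in time $h^{O(d)}$.

Every multiplier and quotient applied to reals above is an integer of magnitude $h^{O(d)}$. Repeated doubling and binary long division thus implement each product and each floor with $O(d\log h)$ additions, subtractions and comparisons.

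Each index takes part in at most $d+1$ levels. At each level it costs $O(\log A)$ for sorting, $O(d\log h)$ for arithmetic on reals, and $O(d)$ for the coefficients of $\kappa_a$. These coefficients are smaller than $AQ^d$ in absolute value, because $V$ contains $0$ and the unit vectors. ∎

**Lemma 7.** *For real costs and $N\ge n^{n^2}$, the tree $T$ can be sorted in time $O(N)$.*

*Proof.* Put $L=\lceil\log_2N\rceil$, $s=L^2$ and $h=10s$. Since $L\ge n^2\log_2n$, we have $L/\log_2L\ge n^2/3\ge d^2/3$. Therefore
$$d\le L,\qquad d^2\log h=O(L),\qquad d\log h=O\big(\sqrt{L\log L}\big).\tag{4}$$

Traverse $T$ bottom-up. Whenever a node and its remaining descendants number at least $s$, detach them as a piece. What is left at the root is the last piece. By Lemma 3(1), each piece has at most $5s$ nodes. The number of pieces is $A\le|T|/s+1=O(N/L^2)$.

Let $x_a$ be the value at the top of piece $a$. A node of this piece has value $x_a+v\cdot w$, where $v$ is the sum of the labels on the path from the top. By Lemma 3(3), $\|v\|_1\le10s=h$.

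Apply Lemma 6. By (4), its integers have $O(\log N)$ bits, and its running time is
$$2^{O(\sqrt{L\log L})}+O(AL^2)=O(N).$$

Give each node of a remaining piece the key $\kappa_a(v)$. The vector $v$ is never written down. Since $\kappa_a$ is affine, the key of a node is obtained from that of its parent by adding one coefficient and subtracting at most one. The keys are smaller than $AQ^d=N^{O(1)}$, with a universal exponent, so radix sort orders them in time $O(N)$. By Lemma 6, this also orders the nodes by value.

The discarded pieces contain at most $5s\cdot3dA/h=O(dA)=O(N/L)$ nodes. Merge sort orders them in time $O(N)$. It remains to merge the two sorted lists. ∎

**Theorem 2 (Constant delay).** *For every grammar of size $n$ with positive real costs, Detour Search has preprocessing time $O(n\log n)$ and uses memory $O(n+t)$ up to step $t$. Its delay at step $t$ is:*

*(a) $O(\log n)$, for every $t$;*

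*(b) $O(1)$, for $t\ge n^{n^2}$;*

*(c) $O\big(\min\{\log\log n,\ 1+\log(D+1)/\log(n+t)\}\big)$, for every $t$, if the costs are integers.*

*The algorithm is deterministic, and the hidden constants depend neither on the grammar nor on the costs.*

*Proof.* In each phase, use the best applicable method of Lemmas 5 and 7. Phase $N$ then takes at most $CN\tau(N)$ steps, where $C$ is universal and $\tau(N)$ is the corresponding bound per node. It uses memory $O(N)$. The first phase, with $N=n$, takes time $O(n\log n)$.

If a later phase $N$ takes place, the preceding phase has scheduled at least $N/4$ new programs. Output them by Lemma 4, and run $\lceil4C\tau(N)\rceil$ steps of phase $N$ after each one. Phase $N$ is then complete by the time its first program is needed.

If the $t$-th program is output during phase $N$, then $N\ge2t$ and $N\ge2n$, while $N=O(n+t)$. The delay is $O(\tau(N))$ with $N\ge n+t$, which gives (a), (b) and (c). ∎

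In particular, for integer costs with $D\le n^{O(1)}$, the delay is constant from the start. A larger first phase extends this to all inputs.

**Corollary 1.** *For real costs, delay $O(1)$ from the first output is possible after preprocessing in time $O(n^{n^2})$. For integer costs and $0<\varepsilon\le1$, delay $O(1/\varepsilon)$ from the first output is possible after preprocessing in time $O(n\log n+D^\varepsilon/\varepsilon)$.*

*Proof.* In the proof of Theorem 2, take $N_0=n^{n^2}$ and $N_0=\max(n,\lceil D^\varepsilon\rceil)$ respectively. ∎

**A lower bound.** The grammar $S\to a_1\mid\dots\mid a_n$ encodes the sorting of $n$ reals. Its $n!$ possible orders force $\Omega(n\log n)$ comparisons before the $n$-th output. So for real costs in our model, no algorithm has both preprocessing time $o(n\log n)$ and delay $o(\log n)$ at all steps.

### 4.6 Explicit nodes

Eco Search represents a program as an immutable node with pointers to its arguments. In this representation, a delay independent of the grammar is impossible. If $S$ starts a chain of $|\Gamma|-1$ unary rules with distinct symbols, followed by a choice among many constants, then each program needs $|\Gamma|$ nodes of its own. The same holds if the chain is followed by an infinite language. For bounded arity, the next result matches this overhead.

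**Proposition 1.** *Detour Search can output explicit nodes with shared sub-programs, at the price of an additional $O(m|\Gamma|)$ in the delay and $O(m|\Gamma|n)$ in the preprocessing time of Theorem 2.*

*Proof.* By the proof of Theorem 2, it suffices to build the first $N$ scheduled programs from scratch in phase $N$, in time $O(m|\Gamma|N)$. We first work in the normal form.

Our tie-breaking schedules parents before children. Every prefix of a leader was created by its own node or by an ancestor. Hence every prefix of a scheduled leader is itself a scheduled leader, or is one move short of one.

*Counting sub-programs.* Let $u$ be a non-empty scheduled leader, and $u^-$ its longest closed proper prefix. Forks are default rules. So $P(u)$ arises from the earlier program $P(u^-)$ by replacing one default sub-program with a detour applied to default programs.

Call a sub-program of $P(u)$ *new* if it is not default and occurs in no earlier program. The roots of new sub-programs form an initial part of the path to this detour. No original non-terminal labels two of them. Otherwise, substituting the lower sub-program for the upper one would give a strictly cheaper, hence earlier, program containing the lower one.

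So $P(u)$ has at most $|\Gamma|$ new sub-programs from original non-terminals, and at most $m|\Gamma|$ in all. With the $O(n)$ default programs, there are $O(m|\Gamma|N)$ distinct sub-programs.

*Naming sub-programs.* Let $u$ be a history and $\nu$ a node of its partial program. The *code* of $\nu$ lists the moves that placed a marked node in the subtree of $\nu$. Each move is written $(j,r)$, where $j$ is the number of holes of this subtree that it skipped. By Lemma 2, two sub-programs are equal exactly when they have the same non-terminal and the same code.

We store codes in a trie. Each trie node records its number of holes (one for the empty code), its first rule, and the trie nodes of the codes of that rule's arguments. For a code of length one, these argument codes are empty.

To extend a non-empty code by $(j,r)$, look up the corresponding child. If it is missing, create it and recursively extend one argument code:

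- If the first rule is unary, or its second argument has a non-empty code, extend the last argument by $(j,r)$.
- Otherwise, if $j$ is less than the number of holes of the first argument, extend that argument by $(j,r)$.
- Otherwise, extend the second argument by $(0,r)$.

An extension costs $O(1)$, plus $O(1)$ for each trie node created. Each leader is reached from its base by at most two extensions.

Every trie node is a code occurring in a prefix of a scheduled leader. It is therefore the code of one of the sub-programs counted above, or the parent of such a code. So the trie is built in time $O(m|\Gamma|N)$.

*Building nodes.* We now build one node for each required pair of a non-terminal and a trie node, by memoised recursion along the cases of Lemma 4. Restoring the original arities costs $O(n)$ for the default programs and $O(m)$ for each of the at most $|\Gamma|N$ other original nodes.

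All table keys have $O(\log N)$ bits. Direct addressing with lazy initialisation [Aho et al. 1974, Exercise 2.12] makes each look-up take constant time. ∎

## 5 Related Works

**Best-first search for program synthesis.** The closest result is the theorem of Matricon et al. [2025] recalled in Section 3. To our knowledge, no earlier algorithm for recursive tree grammars with real costs has a delay bounded independently of $t$.

**Ranked enumeration.** Eppstein [1998] finds the $k$ shortest walks of a graph, in an implicit representation, in time $O(k)$ after preprocessing. Listing them in sorted order with his algorithm takes time $O(k\log k)$. Walks are the programs of a grammar of arity one. For positive lengths, Theorem 2 thus lists them in sorted order in time $O((n+k)\log n)$, and Corollary 1 in time $O(n^{n^2}+k)$. For tree-shaped solutions, the algorithms of Huang and Chiang [2005] and Amarilli et al. [2024] have a logarithmic factor in the number of outputs.

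**Rounding real weights.** Frank and Tardos [1987] replace a weight vector by one integer vector that preserves the signs of all short integer combinations. Fischer et al. [2026] carry this out for reals using comparisons and additions. Applied to the whole of $T$, this rounding gives keys of $\mathrm{poly}(d)\log N$ bits.

Gawrychowski et al. [2024] use another rounding method for ranked enumeration with weighted transducers. They sort $N$ sums of few generators, with high probability, in time $N$ times a polynomial in the size of the transducer. Lemma 7 needs a much larger $N$, but it is deterministic and has no such factor. The gain comes from rounding each piece separately, which reduces the key length to $O(\log N+d^2\log\log N)$.

## 6 Conclusions

Constant-delay best-first search does not require integer costs. Detour Search follows the exact order of any positive real pre-generation cost function with delay $O(\log n)$, and this delay eventually falls to a universal constant.

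The threshold $n^{n^2}$ is far beyond any practical run. The bounds relevant to realistic numbers of outputs are those of Theorem 2(a) and (c). We have not implemented the algorithm, and we make no claim about pruning by observational equivalence or about post-generation costs.

The main question left open is whether polynomial preprocessing suffices for a universal constant delay with real costs.
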